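\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{balancing}{Balancing theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\F}{\mathcal{F}}

\title{The lexicographically optimal completion of pairwise comparison matrices as a max-balancing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
``\emph{We say that $G$ is max-balanced if for every nontrivial subset of the vertices $W$, the maximum weight over arcs leaving $W$ equals the maximum weight over arcs entering $W$.}''\footnote{~Source: \citet[p.~208]{SS}.}
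\begin{flushright}
\small (Hans Schneider and Michael H.~Schneider:\\ \emph{Max-balancing weighted directed graphs and matrix scaling})
\end{flushright}

\begin{abstract}
\noindent
The missing entries of a pairwise comparison matrix can be estimated by minimising the inconsistencies of its triads lexicographically. \'Agoston and Csat\'o have proved that the solution is unique exactly when the graph of known comparisons is connected. We strengthen this theorem by identifying the solution. For a connected graph, all triads without a known comparison are redundant, and the optimum is the max-balancing potential of an explicit network. Hence $m$ missing comparisons among $n$ alternatives can be filled in with $O(m^2n)$ arithmetic operations and no linear programming. Uniqueness also holds in a quantitative form: an error of at most $\varepsilon$ in the logarithms of the known entries causes an error of at most $(m+1)\varepsilon$ in the logarithms of the estimates, and the order in $m$ is best possible. For a disconnected graph, all optimal completions are determined. Finally, a cycle formula for the optimal Koczkodaj index extends a theorem of Furtado and Johnson from chordal graphs to all graphs.

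\vspace{.5em}\noindent\textbf{\emph{MSC} class}: 05C22, 15A83, 90B50, 90C35

\vspace{.5em}\noindent\textbf{\emph{JEL} classification number}: C44, C61
\end{abstract}

\section{Introduction} \label{Sec1}

\subsubsection*{Pairwise comparisons and triads}

A pairwise comparison matrix records the ratio of importance between any two of $n$ alternatives. The judgements agree with each other if their product around every triad, that is, every set of three alternatives, equals one. Real data rarely pass this test. The index of \citet{Koczkodaj} and \citet{DK} measures the failure by the worst triad.

\subsubsection*{Filling in the unknown entries}

When some judgements are unavailable, they are commonly chosen to make the matrix as consistent as possible. For the dominant eigenvalue and the logarithmic least squares objectives, the best choice is unique if and only if the known comparisons form a connected graph \citep{BFR}.

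The Koczkodaj index can have many minimisers even for a connected graph. \citet{AC} resolve the ties as the nucleolus of \citet{Schmeidler} does: they sort the inconsistencies of all triads and minimise this vector lexicographically. Their main theorem states that connectedness is again necessary and sufficient for uniqueness. They compute the solution by a sequence of linear programs, which can be avoided if no two missing comparisons share an alternative.

Later, \citet{Csato} has shown that this completion prevents ordinal violations for matrices generated by directed acyclic graphs. \citet{FJ} have found the smallest attainable inconsistency of the worst triad when the graph is chordal. The recent survey of \citet{CB} presents successive linear programming as the way to obtain the completion in general.

\subsubsection*{Motivation and the main results}

The uniqueness theorem does not tell what the solution looks like or how it reacts to errors in the data. \citet{AC} also ask whether their completion has a graph-theoretic explanation. The obstacle is formed by the triads with three missing entries. After taking logarithms, any other triad involves at most a difference of two unknowns, as in a network problem, whereas these triads tie three unknowns together.

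We prove that they never influence the optimum if the graph is connected. With $m$ denoting the number of missing comparisons, the results are as follows.
\begin{enumerate}[label=(\alph*)]
\item For a connected graph, every family of triads that contains those with a known comparison has a unique lexicographic optimum. It is the same for all these families, and it is characterised by a cut condition in a network (Theorem~\ref{Main}). It can be computed with $O(m^2n)$ operations (Corollary~\ref{Time}).
\item For an arbitrary graph, the whole set of optimal completions is described (Theorem~\ref{All}).
\item For a connected graph, the completion is Lipschitz continuous on the logarithmic scale with constant $m+1$ (Theorem~\ref{Stable}). No general bound of smaller order in $m$ exists (Theorem~\ref{Sharp}).
\item The optimal Koczkodaj index is given by a formula over the chordless cycles of the graph (Proposition~\ref{Cycle}).
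\end{enumerate}
Theorem~\ref{All} contains both directions of the theorem of \citet{AC}.

\subsubsection*{Relation to known techniques}

Max-balancing is due to \citet{SS}. Its characterisations are studied by \citet{RSS}, and the algorithm used here is that of \citet{YTO}. Checking lexicographic optimality level by level follows the idea of \citet{Kohlberg}, and the redundancy of certain coalitions for the nucleolus goes back to \citet{Huberman}. The completion is also an instance of strict Chebyshev approximation \citep{Rice}, which is known to be Lipschitz continuous with some constant \citep{Finzel}. What we add is the redundancy of the triads without a known comparison, which makes max-balancing applicable, together with an explicit Lipschitz constant of the right order.

\subsubsection*{Practical relevance}

If a sparse matrix arises from a tournament, almost all of its triads consist of three missing entries, and all of these can be discarded. If the comparisons are collected by the best--worst method, each missing entry has a closed formula (Corollary~\ref{Multi}). The stability bound limits the effect of rounding or revising the judgements.

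\subsubsection*{Structure}

Section~\ref{Sec2} fixes the notation and recalls max-balancing. The network is built in Section~\ref{Sec3}, and the main theorem is proved in Section~\ref{Sec4}. Section~\ref{Sec5} gives two explicit formulas, Section~\ref{Sec6} deals with stability, and Section~\ref{Sec7} concludes.

\section{Preliminaries} \label{Sec2}

Let $V=\{1,\dots,n\}$ be the set of alternatives, where $n\ge3$.

\begin{definition}
\emph{Incomplete pairwise comparison matrix and its graph}:
Let $G=(V,E)$ be a simple undirected graph. An \emph{incomplete pairwise comparison matrix} $\A=[a_{ij}]$ with graph $G$ has ones in the diagonal and positive entries $a_{ij}=1/a_{ji}$ for $\{i,j\}\in E$. The pairs in $E$ are \emph{known}, and the other $m=\binom n2-|E|$ pairs are \emph{missing}.
\end{definition}

Completions will be written on the logarithmic scale.

\begin{definition}
\emph{Completion and direction}:
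A \emph{completion} of $\A$ is a real skew-symmetric matrix $\x$ such that $x_{ij}=\log a_{ij}$ for all known pairs. A \emph{direction} is a real skew-symmetric matrix $\h$ that vanishes on all known pairs.
\end{definition}

Thus any two completions differ by a direction. For a skew-symmetric matrix $\x$, let
\[
T_\x(i,j,k)=x_{ij}+x_{jk}+x_{ki}.
\]
This value is invariant under cyclic shifts, changes sign if two arguments are swapped, and satisfies
\begin{equation} \label{Tetra}
T_\x(i,j,k)=T_\x(i,j,\ell)+T_\x(j,k,\ell)+T_\x(k,i,\ell).
\end{equation}
The inconsistency of the triad $\{i,j,k\}$ is $TI=\exp|T_\x(i,j,k)|$. The Koczkodaj index of the completed matrix is $1-1/\max TI$, where the maximum is taken over all triads.

\begin{definition}
\emph{Lexicographic optimality}:
For a family $\F$ of triads, let $\theta_\F(\x)$ list the values $|T_\x|$ of its members in non-increasing order. A completion is \emph{$\F$-optimal} if it minimises $\theta_\F$ lexicographically. It is \emph{lexicographically optimal} if this holds for the family of all triads.
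\end{definition}

\begin{definition}
\emph{Anchored triad}:
A triad is \emph{anchored} if at least one of its three pairs is known.
\end{definition}

\begin{definition}
\emph{Balanced skew network}:
A \emph{skew network} is a weighted directed graph, possibly with parallel arcs, whose arcs come in pairs $e\to f$ and $f\to e$ with opposite weights. It is \emph{(max-)balanced} if, for every set of nodes with a leaving arc, the heaviest leaving arc and the heaviest entering arc have the same weight.
\end{definition}

The next lemma adapts standard facts on max-balanced graphs to skew networks.

\begin{lemma} \label{Equiv}
The following statements are equivalent for a skew network.
\begin{enumerate}[label=(\alph*)]
\item It is balanced.
\item For every set of nodes with a leaving arc, the largest and the smallest weights of the leaving arcs add up to zero.
\item For every arc $e\to f$ of weight $s>0$, there is a directed path from $e$ to $f$ on which all weights are at most $-s$.
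\end{enumerate}
In particular, a balanced skew network remains balanced if all weights are negated.
\end{lemma}

\begin{proof}
The entering weights are the negatives of the leaving weights, so (a) and (b) are equivalent.

Assume (b), and let $Q$ be the set of nodes reachable from $e$ along arcs of weight at most $-s$. If $f\notin Q$, an arc of weight $s$ leaves $Q$. Then so does an arc of weight at most $-s$, which is impossible. This gives (c).

Assume (c), and let $a$ and $b$ be the largest and smallest weights leaving a set $Q$. If $a+b>0$, then $a>0$. The path provided by (c) for the heaviest leaving arc leaves $Q$, so $b\le-a$, a contradiction. Hence $a+b\le0$. The same argument for the complement of $Q$ gives $a+b\ge0$.
\end{proof}

A \emph{potential} $\pi$ assigns a real number to each node, and it adds $\pi_e-\pi_f$ to the weight of every arc $e\to f$. Our theorems depend on a single external result.

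\begin{balancing}[\citealp{SS,YTO}]
A strongly connected weighted directed graph with $N$ nodes and $M$ arcs has a potential that makes it max-balanced. This potential is unique up to an additive constant, and it can be found with $O(NM+N^2\log N)$ arithmetic operations and comparisons.
\end{balancing}

Parallel arcs cause no difficulty here since only the heaviest of them matters.

\section{A network on the missing comparisons} \label{Sec3}

\begin{definition} \label{Pair}
\emph{Pair network}:
Let $\x$ be a completion of $\A$. The nodes of the \emph{pair network} $\Gamma(\x)$ are the $2m$ ordered missing pairs and a \emph{ground node} $o$, with which all ordered known pairs are identified. For each missing pair $(i,j)$ and each $\ell\notin\{i,j\}$, there is an arc
\[
(i,j)\to(i,\ell)\quad\text{if }\{j,\ell\}\in E,
\qquad\text{and an arc}\qquad
(i,j)\to(\ell,j)\quad\text{if }\{i,\ell\}\in E,
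\]
of weight $T_\x(i,j,\ell)$ in both cases. For each arc entering $o$, the reverse arc is added with the opposite weight. The completion $\x$ is \emph{balanced} if $\Gamma(\x)$ is balanced.
\end{definition}

In words, an arc moves one member of a pair along an edge of $G$. Four properties follow directly from the definition.
\begin{enumerate}[label=(P\arabic*)]
\item $\Gamma(\x)$ is a skew network. Every arc comes from an anchored triad, and every anchored triad with a missing pair gives an arc.
\item A direction $\h$ can be viewed as a potential with $h_o=0$. Replacing $\x$ by $\x+\h$ adds $h_e-h_f$ to the weight of each arc $e\to f$.
\item Let $\bar e$ be the transpose of the pair $e$, and let $\bar o=o$. Each arc $e\to f$ has a \emph{mirror arc} $\bar e\to\bar f$ of the opposite weight.
\item If $G$ is connected, then $\Gamma(\x)$ is strongly connected: from $(i,j)$, the ground is reached by moving $j$ along a shortest path towards $i$.
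\end{enumerate}

\begin{example}
Take $n=4$, $a_{12}=2$, $a_{24}=8$, and $a_{23}=a_{34}=1$, with $a_{13}$ and $a_{14}$ missing \citep[Example~2]{AC}. With binary logarithms, the arcs of the cycle $o\to(1,4)\to(1,3)\to o$ have weights $4-x_{14}$, $x_{14}-x_{13}$, and $x_{13}-1$. All other arcs arise from these by reversing, mirroring, or duplicating. The completion is balanced exactly when the three weights are equal. This gives $x_{13}=2$ and $x_{14}=3$, that is, the estimates $4$ and $8$ obtained there by linear programming.
\end{example}

\begin{lemma} \label{Exist}
If $G$ is connected, then a balanced completion exists.
\end{lemma}

\begin{proof}
Let $\x^0$ be the completion that is zero on all missing pairs. By (P4) and the balancing theorem, $\Gamma(\x^0)$ has a unique balancing potential $\pi$ with $\pi_o=0$. Put $\pi'_e=-\pi_{\bar e}$. By (P3), the weight of an arc under $\pi'$ is the negative of the weight of its mirror arc under $\pi$. Hence $\pi'$ is also a balancing potential by Lemma~\ref{Equiv}, and $\pi'=\pi$. Therefore, $\pi$ is a direction, and $\x^0+\pi$ is balanced by (P2).
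\end{proof}

The proof amounts to the following algorithm.
\begin{enumerate}
\item Set every missing entry of $\A$ to one and build the pair network.
\item Compute its balancing potential $\pi$ with $\pi_o=0$.
\item Write $\exp\pi_{(i,j)}$ in each missing position $(i,j)$.
\end{enumerate}
This procedure never looks at a triad with three missing entries.

\section{A characterisation of the lexicographically optimal completion} \label{Sec4}

\begin{theorem} \label{Main}
Let $G$ be connected. Then $\A$ has exactly one balanced completion. It is the unique $\F$-optimal completion for every family $\F$ that contains all anchored triads. In particular, it is the unique lexicographically optimal completion.
\end{theorem}

The proof rests on two lemmas. In order to use them for disconnected graphs as well, we let $G$ be arbitrary and fix a completion $\x$ with the following property.
\begin{enumerate}[label=(B)]
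\item The completion $\x$ is balanced, and $T_\x$ vanishes on every triad whose members lie in three different components of $G$.
\end{enumerate}

\begin{definition}
\emph{Rigid triple}:
For $u>0$, let $\mathcal H_u$ be the set of directions $\h$ such that $h_e=h_f$ for every arc $e\to f$ of $\Gamma(\x)$ with absolute weight at least $u$. A triple $(i,j,k)$ is \emph{$u$-rigid} if $T_\h(i,j,k)=0$ for all $\h\in\mathcal H_u$.
\end{definition}

If $u\le u'$, then $\mathcal H_u\subseteq\mathcal H_{u'}$, so a $u'$-rigid triple is $u$-rigid. By (P1) and (P2), an anchored triple with $|T_\x|\ge u$ is $u$-rigid. The key point is that the same holds for every triple.

\begin{lemma} \label{Rigid}
Under (B), every triple with $T_\x(i,j,k)=t>0$ is $t$-rigid.
\end{lemma}

\begin{proof}
Suppose otherwise, and let $t$ be the largest value for which the statement fails. Let $W$ be the set of ordered triples that satisfy $T_\x=t$ but are not $t$-rigid. This set is closed under cyclic shifts and contains no anchored triple.

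A \emph{step} starts from a triple of $W$ and replaces one of its members by a neighbour of that member in $G$. Up to a cyclic shift, it leads from $(i,j,k)$ to $(i,j,\ell)$ with $\{k,\ell\}\in E$. Here $\ell\notin\{i,j\}$ because $(i,j,k)$ is not anchored. The \emph{two arcs} of the step are $(j,k)\to(j,\ell)$ and $(k,i)\to(\ell,i)$, with weights $r_1=T_\x(j,k,\ell)$ and $r_2=T_\x(k,i,\ell)$. By~\eqref{Tetra},
\begin{equation} \label{Step}
T_\x(i,j,\ell)=t-r_1-r_2.
\end{equation}
The \emph{size} of the step is $\max\{|r_1|,|r_2|\}$. The step is an \emph{exit} if the new triple is not in $W$.

Conversely, if $(i,j,k)\in W$, then every arc $(i,j)\to(i',j')$ is one of the two arcs of the step from $(i,j,k)$ to $(i',j',k)$. Taking this step will be called \emph{following the arc with $k$ fixed}. If the arc enters $o$, the new triple is anchored, so the step is an exit.

There is at least one exit. Indeed, by (B), a triple of $W$ has two members in the same component. If one of them is moved along a shortest path towards the other, the triple leaves $W$ at the latest when the two become adjacent. Let $s\ge0$ be the largest size of an exit.

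\begin{enumerate}[label=\Roman*.]
\item \emph{If $(i,j,k)\in W$, $\{k,\ell\}\in E$, and $u>s$, then $(i,j,\ell)$ is not $u$-rigid.}

Let $C$ be the component of the node $(i,j)$ in the subnetwork formed by the arcs of absolute weight at least $u$. Following such an arc with $k$ fixed is a step of size greater than $s$, hence not an exit. By induction along paths, $o\notin C$, and $(i',j',k)\in W$ for every $(i',j')\in C$.

This has two consequences. First, $(j,i)\notin C$ because $T_\x(j,i,k)=-t$. Second, no pair in $C$ contains $\ell$ because a triple containing both $k$ and $\ell$ is anchored.

By (P3), the mirror image $\bar C$ is the component of $(j,i)$. It is thus disjoint from $C$ and does not contain $o$. Let $\h$ be $1$ on $C$, $-1$ on $\bar C$, and $0$ elsewhere. Then $\h$ is a direction in $\mathcal H_u$, and $T_\h(i,j,\ell)=h_{ij}=1$.

\item \emph{Some exit has an arc of weight $-s$.}

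Take an exit of size $s$. If it has no arc of weight $-s$, then $s>0$ and it has an arc of weight $s$. After a cyclic shift, the exit starts from $(i,j,k)$ and follows this arc $(i,j)\to f$ with $k$ fixed.

By Lemma~\ref{Equiv}(c), there is a path from $(i,j)$ to $f$ with all weights at most $-s$. Follow this path with $k$ fixed. If no exit occurred, we would have $f=(i',j')\ne o$ and $(i',j',k)\in W$, although this triple is the result of our original exit. Hence an exit occurs. The first one has an arc of weight at most $-s$, and this weight equals $-s$ by the maximality of $s$.

\item \emph{The contradiction.}

Write the exit found in part II as a step from $(i,j,k)$ to $(i,j,\ell)$. Its arcs have weights $-s$ and $r$, where $|r|\le s$. By~\eqref{Step},
\[
t':=T_\x(i,j,\ell)=t+s-r\ge t.
\]
The triple $(i,j,\ell)$ is $t'$-rigid. This follows from the maximality of $t$ if $t'>t$, and from $(i,j,\ell)\notin W$ if $t'=t$. Part I now gives $t'\le s$, that is, $t\le r\le s$.

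Consequently, the anchored triples $(j,k,\ell)$ and $(k,i,\ell)$ both satisfy $|T_\x|\ge t$, so they are $t$-rigid. The triple $(i,j,\ell)$ is also $t$-rigid as $t'\ge t$. Applying~\eqref{Tetra} to any $\h\in\mathcal H_t$ yields $T_\h(i,j,k)=0$. This contradicts $(i,j,k)\in W$. \qedhere
\end{enumerate}
\end{proof}

\begin{lemma} \label{Strict}
Assume (B), and let $\F$ contain all anchored triads. If $\h$ is a direction such that $T_\h\ne0$ on some triad of $\F$, then $\theta_\F(\x)$ is lexicographically smaller than $\theta_\F(\x+\h)$.
\end{lemma}

\begin{proof}
Call a triad of $\F$ \emph{changed} if $T_\h\neq0$ on it. Let $t$ and $t'$ be the maxima of $|T_\x|$ and $|T_{\x+\h}|$, respectively, over the changed triads. It suffices to show that $t'>t$: then the two vectors have the same entries above $t'$, while $\theta_\F(\x+\h)$ has more entries equal to $t'$.

The inequality is clear if $t=0$. If $t>0$, a changed triad is $t$-rigid by Lemma~\ref{Rigid}, so $\h\notin\mathcal H_t$. Hence $h_e\ne h_f$ for an arc $e\to f$ of absolute weight at least $t$. Its triad is anchored and changed, so after reversing the arc if necessary, its weight is exactly $t$.

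If $h_e>h_f$, the new weight of this arc exceeds $t$. If $h_e<h_f$, take a path from $e$ to $f$ with all weights at most $-t$. It contains an arc $e'\to f'$ with $h_{e'}<h_{f'}$, whose new weight is below $-t$. In both cases, $t'>t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
A balanced completion exists by Lemma~\ref{Exist}. Let $\x$ be any of them. It satisfies (B) because $G$ is connected. If $\h\ne\mathbf 0$ is a direction, then (P4) and $h_o=0$ give an arc $e\to f$ with $h_e\ne h_f$, so $T_\h\ne0$ on an anchored triad. By Lemma~\ref{Strict}, $\x$ is strictly better than every other completion with respect to $\theta_\F$. This also rules out a second balanced completion.
\end{proof}

\begin{corollary} \label{Time}
Let $G$ be connected. Given the missing positions and the logarithms of the known entries, the lexicographically optimal completion can be computed with $O(m^2n)$ arithmetic operations and comparisons.
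\end{corollary}

\begin{proof}
The pair network has $2m+1$ nodes and $O(mn)$ arcs. The algorithm of Section~\ref{Sec3} thus needs $O(m^2n+m^2\log m)$ operations, and $\log m=O(\log n)$.
\end{proof}

\begin{remark}
The triads with exactly one known comparison cannot be discarded as well. If $G$ is the path $1,2,3,4$, then $x_{14}$ occurs in no other triad.
\end{remark}

For a disconnected graph, the same lemmas locate the non-uniqueness precisely. Let $V_1,\dots,V_c$ be the components of $G$. On each of them, consider the skew network that has both orientations of every edge, with weights
\begin{equation} \label{Resid}
\rho_{ij}=\log a_{ij}-w_i+w_j\qquad\text{for the arc } i\to j.
\end{equation}
Call $\mathbf w\in\mathbb R^n$ a \emph{balancing vector} if all these networks are balanced. By the balancing theorem, such a vector exists and is unique up to an additive constant on each component.

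\begin{theorem} \label{All}
A completion $\x$ is lexicographically optimal if and only if
\begin{enumerate}[label=(\alph*)]
\item its restriction to each component is the unique balanced completion of the corresponding submatrix; and
\item there is a balancing vector $\mathbf w$ such that $x_{ij}=w_i-w_j$ whenever $i$ and $j$ lie in different components.
\end{enumerate}
The optimal completions form an affine space of dimension $c-1$. An entry is uniquely determined exactly when its two alternatives lie in the same component, and then it depends only on the comparisons within that component.
\end{theorem}

\begin{proof}
\emph{Sufficiency}:
Let $\x$ satisfy (a) and (b). Then $T_\x$ vanishes on the triads that meet three components. We check condition (c) of Lemma~\ref{Equiv} for $\Gamma(\x)$.

Arcs keep each member of a pair in its own component. The arcs at pairs inside a component therefore belong to the pair network of a submatrix, and (a) provides the required paths. If $i$ and $j$ lie in different components, the arc $(i,j)\to(i,\ell)$ has weight $\rho_{j\ell}$, and the arc $(i,j)\to(\ell,j)$ has weight $-\rho_{i\ell}$. Keeping one member fixed, each of these arcs lies in a copy of a network~\eqref{Resid} or of its negative, where the required path exists.

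Thus (B) holds. A direction with $T_\h\equiv0$ leaves all triads unchanged, and any other direction gives a worse completion by Lemma~\ref{Strict}. Hence $\x$ is optimal.

\emph{Necessity}:
Fix a completion $\x$ that satisfies (a) and (b). By Lemma~\ref{Strict}, every optimal completion has the form $\x+\h$ with $T_\h\equiv0$. Then $h_{ij}=u_i-u_j$, where $u_i=h_{i1}$. Since $\h$ vanishes on $E$, the vector $\mathbf u$ is constant on each component. So $\x+\h$ satisfies (a) and (b) with the balancing vector $\mathbf w+\mathbf u$. These directions form a space of dimension $c-1$, and the remaining claims follow.
\end{proof}

\section{Two explicit formulas} \label{Sec5}

If the missing pairs are disjoint, as in \citet[Section~5]{AC}, then $G$ is complete multipartite. So is the graph of the best--worst method, where two alternatives are compared to all the others and nothing else is known. The whole class has a closed solution.

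\begin{corollary} \label{Multi}
Let $G$ be a connected complete multipartite graph. The lexicographically optimal value of a missing entry $a_{ij}$ is
\[
\sqrt{\Bigl(\max_\ell a_{i\ell}a_{\ell j}\Bigr)\Bigl(\min_\ell a_{i\ell}a_{\ell j}\Bigr)},
\]
where $\ell$ runs over the alternatives outside the part containing $i$ and $j$.
\end{corollary}

\begin{proof}
The arcs leaving the node $(i,j)$ have weights $x_{ij}-\log(a_{i\ell}a_{\ell j})$. By Theorem~\ref{Main} and Lemma~\ref{Equiv}(b), the largest and the smallest of them add up to zero.
\end{proof}

The inconsistency of the worst triad can be given for every graph. For an oriented cycle $C$ of $G$ with $|C|\ge3$ edges, let $a(C)$ be the product of the comparisons along it. Put
\[
\mu=\max_C\frac{|\log a(C)|}{|C|-2},
\]
with $\mu=0$ for a forest.

\begin{proposition} \label{Cycle}
The smallest Koczkodaj index of a completion, and hence the index of every lexicographically optimal completion, is $1-\exp(-\mu)$. Only chordless cycles are needed in the definition of $\mu$.
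\end{proposition}

\begin{proof}
A fan triangulation writes $\log a(C)$ as a sum of $|C|-2$ values of $T_\x$. Hence $\max|T_\x|\ge\mu$ for every completion.

For the converse, give each known ordered pair $(i,j)$ the length $\mu-x_{ij}$. By the definition of $\mu$, every directed cycle has length at least $2\mu\ge0$, including the cycles with two arcs. We fill in the missing pairs one by one while keeping this property.

If $i$ and $j$ lie in different components of the current graph, any value of $x_{ij}$ will do. Otherwise, let $D_{ij}$ and $D_{ji}$ be the lengths of the shortest paths in the two directions. A non-empty closed walk splits into cycles, so $D_{ij}+D_{ji}\ge2\mu$. Choose $x_{ij}=\mu-D_{ij}$, which gives the new arcs $i\to j$ and $j\to i$ the lengths $D_{ij}$ and $2\mu-D_{ij}$. A cycle using only the first has length at least $D_{ij}+D_{ji}$. A cycle using the second has length at least $2\mu-D_{ij}+D_{ij}$. Thus the property is preserved. At the end, $3\mu-T_\x(i,j,k)\ge2\mu$ for all triples, that is, $\max|T_\x|\le\mu$.

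Finally, a chord splits $C$ into two shorter cycles with $a(C)=a(C_1)a(C_2)$ and $|C|-2=(|C_1|-2)+(|C_2|-2)$. One of them has a ratio at least as large as that of $C$.
\end{proof}

The chordless cycles of a chordal graph are triangles, so Proposition~\ref{Cycle} contains \citet[Theorem~11]{FJ}. The extension along shortest paths parallels the passage from cycle constraints to triangle constraints in the linear ordering problem, see \citet{NV}.

\section{The stability of the optimal completion} \label{Sec6}

The cut condition turns uniqueness into an error bound.

\begin{theorem} \label{Stable}
Let $\A$ and $\A'$ have the same connected graph, and let $|\log a'_{ij}-\log a_{ij}|\le\varepsilon$ for all known pairs. Then their lexicographically optimal completions $\x$ and $\x'$ satisfy
\[
\max_{i,j}|x'_{ij}-x_{ij}|\le(m+1)\varepsilon.
\]
\end{theorem}

\begin{proof}
Let $\mathbf d=\x'-\x$ and suppose that the bound fails. By skew-symmetry, some entry of $\mathbf d$ exceeds $(m+1)\varepsilon$, and at most $m$ entries exceed $\varepsilon$. Let $\delta_1<\dots<\delta_q$ be the distinct values above $\delta_0=\varepsilon$. Since $q\le m$, there is an index $r$ with $\delta_r-\delta_{r-1}>\varepsilon$.

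Let $Q$ be the set of ordered pairs with $d_{ij}\ge\delta_r$. All of them are missing. Every other pair, whether missing or known, satisfies $d_{ij}\le\delta_{r-1}$. By (P4), some arc leaves $Q$. When $\x$ is replaced by $\x'$, the weight of a leaving arc $(i,j)\to(i,\ell)$ grows by
\[
d_{ij}-d_{i\ell}+d_{j\ell}\ge\delta_r-\delta_{r-1}-\varepsilon>0,
\]
because $\{j,\ell\}$ is known. The same holds for a leaving arc $(i,j)\to(\ell,j)$. So the largest and the smallest leaving weights both grow. However, their sum is zero for both completions by Theorem~\ref{Main} and Lemma~\ref{Equiv}(b), a contradiction.
\end{proof}

For the logarithmic least squares completion, the corresponding factor is at most $n-1$, because the logarithm of each estimate is an average of path sums over spanning trees \citep{BT}. The next theorem shows that Theorem~\ref{Stable} has the right order in $m$, and that no bound linear in $n$ holds for the lexicographic method.

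\begin{theorem} \label{Sharp}
Let $m$ be a positive multiple of three, and let $n\ge\min\{m+2,\ 24(m+2)^{3/4}\}$. There are $\varepsilon>0$ and two matrices of order $n$ with $m$ missing comparisons that satisfy the assumptions of Theorem~\ref{Stable} and
\[
\max_{i,j}|x'_{ij}-x_{ij}|=m\varepsilon/3.
\]
In particular, the worst-case factor for $n$ alternatives is $\Omega(n^{4/3})$.
\end{theorem}

\begin{proof}
Let $K=m/3$ and $N=m+2$. Parts I--III give an example with $N$ alternatives, and parts IV--V transfer it to $n$ alternatives.

\medskip\noindent I. \emph{A chain of missing comparisons.}
The alternatives, in this order, are
\[
v_0,\ v_1,p_1,q_1,\ v_2,p_2,q_2,\ \dots,\ v_K,p_K,q_K,\ v_{K+1}.
\]
For $1\le k\le K$, let $Z_k=\{p_k,q_k\}$, $\sigma(p_k)=1$, $\sigma(q_k)=-1$, $\alpha_k=20K-4k$, and $\beta_k=\alpha_k-2$. Each missing pair $\{i,j\}$ gets a \emph{level} $\lambda_{ij}$. For $1\le k\le K$, the missing pairs are $\{v_k,p_k\}$ and $\{v_k,q_k\}$ with level $\alpha_k$, and $\{v_k,v_{k+1}\}$ with level $\beta_k$.

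For $z\in Z_k$ and $z'\in Z_{k+1}$, whenever the alternatives exist, put
\begin{gather*}
x(v_{k-1},z)=\sigma(z)\alpha_k,\qquad x(p_k,q_k)=\alpha_k,\qquad x(z,v_{k+1})=\sigma(z)\beta_k,\\
x(z,z')=3\sigma(z),\qquad x(z,v_{k+2})=5\sigma(z).
\end{gather*}
Extend $\x$ by skew-symmetry and by zeros. Then $\x$ is zero on the missing pairs, so $|T_\x(i,j,\ell)|=|x_{i\ell}-x_{j\ell}|$ if $\{i,j\}$ is missing. Call the triads $\{v_k,z,v_{k-1}\}$, $\{v_k,z,v_{k+1}\}$ with $z\in Z_k$, and $\{v_k,p_k,q_k\}$ \emph{active}. Table~\ref{Tab} shows that, for every missing pair $\{i,j\}$ and every third alternative $\ell$,
\begin{equation} \label{Slack}
|x_{i\ell}-x_{j\ell}|\le
\begin{cases}
\lambda_{ij}&\text{if $\{i,j,\ell\}$ is active,}\\
\lambda_{ij}-1&\text{otherwise.}
\end{cases}
\end{equation}

\begin{table}[ht]
\centering
\caption{The values $|T_\x|$ on the triads containing a missing pair. Stars mark the active triads. All unlisted values are zero.}
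\label{Tab}
\medskip
\begin{tabular}{lcc} \toprule
Third alternative & Pair $\{v_k,z\}$, $z\in Z_k$ & Pair $\{v_k,v_{k+1}\}$\\ \midrule
$v_{k-1}$ & $\alpha_k$ ($\ast$) & $0$\\
$v_{k+1}$ & $\beta_k$ ($\ast$) & --\\
$v_{k+2}$ & $5$ & $0$\\
in $Z_{k-2}$ & $5$ & $5$\\
in $Z_{k-1}$ & $\beta_{k-1}-3=\alpha_k-1$ & $\beta_{k-1}-5=\beta_k-1$\\
in $Z_k$ & $\alpha_k$ ($\ast$) & $\beta_k$ ($\ast$)\\
in $Z_{k+1}$ & $\alpha_{k+1}\pm3\le\alpha_k-1$ & $\alpha_{k+1}$ ($\ast$)\\
in $Z_{k+2}$ & $0$ & $\alpha_{k+2}$\\ \bottomrule
\end{tabular}
\end{table}

\medskip\noindent II. \emph{A test for optimality.}
Let $\y$ be a skew-symmetric matrix such that $T_\y=T_\x$ on the active triads and $|T_\y(i,j,\ell)|\le\lambda_{ij}$ whenever $\{i,j\}$ is missing. We claim that $G$ is connected and that $\y$ is the lexicographically optimal completion of its own known entries.

The active triads give the following cycle and path in $\Gamma(\y)$:
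\begin{align*}
&(v_{k-1},v_k)\to(q_k,v_k)\to(p_k,v_k)\to(v_{k-1},v_k)&&\text{with all weights }\alpha_k,\\
&(q_k,v_k)\to(v_{k+1},v_k)\to(p_k,v_k)&&\text{with both weights }\beta_k.
\end{align*}
Here $(v_0,v_1)=o$ and $\alpha_1>\beta_1>\alpha_2>\dots>\beta_K$. Moreover, mirroring and reversing a walk preserves its weights. By induction on $k$, every missing pair $(i,j)$ is therefore joined to $o$ in both directions by walks with all weights at least $\lambda_{ij}$. In particular, $i$ and $j$ lie in the same component, so $G$ is connected.

Consider an arc $e\to f$ of weight $s>0$. Each of its ends is $o$ or has level at least $s$. So there is a walk from $f$ through $o$ to $e$ with all weights at least $s$. Its reverse verifies Lemma~\ref{Equiv}(c), and Theorem~\ref{Main} proves the claim.

\medskip\noindent III. \emph{The perturbation.}
Let $\eta_k=(-1)^k(k-1)$. Define a skew-symmetric matrix $\mathbf g$ by
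\begin{align*}
&g(v_{k-1},v_k)=\eta_k&&(1\le k\le K+1),\\
&g(z,v_k)=\eta_k,\qquad g(z,v_{k+1})=\eta_k+\eta_{k+1}=(-1)^{k+1}&&(1\le k\le K,\ z\in Z_k),
\end{align*}
and by zeros elsewhere. Then $T_{\mathbf g}=0$ on the active triads, $|g_{ij}|\le1$ on the known pairs, and $\max|g_{ij}|=K$. Take $\varepsilon=1/(3K)$, so that $|T_{\varepsilon\mathbf g}|\le1$. By~\eqref{Slack}, both $\x$ and $\x'=\x+\varepsilon\mathbf g$ pass the test of part II. This proves the theorem for $n=N$.

\medskip\noindent IV. \emph{Folding the chain.}
Number the alternatives from $1$ to $N$ in the order above. Let $H$ be the graph in which two of them are adjacent if their numbers differ by at most five. It contains all missing pairs, all pairs of the active triads, and the supports of $\x$ and $\mathbf g$.

We construct a map $\varphi:\{1,\dots,N\}\to\{1,\dots,n\}$ with two properties. First, the edges of $H$ are mapped to distinct two-element sets, which form a graph $H'$. Second, every cycle of length three or four in $H'$ is the image of a cycle of the same length in $H$. If $n\ge N$, any injection works. Otherwise $n\ge24N^{3/4}$, and we use the standard greedy method for avoiding short cycles. Let $D=\lceil2N/n\rceil\le3N/n$.

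When $\varphi(a)$ is to be chosen, forbid the vertices that already have $D$ preimages. There are at most $n/2$ of them. Also forbid all vertices within distance three, in the current image graph, of the images of the at most five earlier neighbours of $a$. Since all degrees are at most $10D$, there are at most
\[
5\,(1+10D+100D^2+1000D^3)\le5555\cdot27\,N^3/n^3<n/2
\]
of these. Hence a permitted vertex exists, and the edges created by choosing it are new and distinct.

A new cycle of length at most four cannot use exactly one new edge, because its other edges would form a forbidden path. So it uses two, leading from $\varphi(a)$ to $\varphi(b)$ and $\varphi(b')$, where $a,b,b'$ form a triangle of $H$. If the cycle has length three, we are done. Otherwise, its fourth vertex forms an old triangle with $\varphi(b)$ and $\varphi(b')$. By induction and injectivity on the edges, this triangle is the image of a triangle $b,b',b''$. The new cycle is then the image of the cycle $a,b,b'',b'$.

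\medskip\noindent V. \emph{Filling the rest of the folded matrix.}
Transfer the missing pairs, their levels, the active triads, and the values of $\x$ and $\mathbf g$ from $H$ to $H'$. Declare all pairs outside $H'$ known, and put $\mathbf g=0$ on them. It remains to define $\x$ on these pairs so that~\eqref{Slack} holds, since parts II and III then apply without change. On the triangles of $H'$, inequality~\eqref{Slack} is inherited from the chain.

Let $P$ consist of the diagonal pairs and the ordered edges of $H'$. Form an auxiliary undirected graph on all ordered pairs. For each missing pair $\{i,j\}$ and each $\ell$, join $(i,\ell)$ to $(j,\ell)$ and $(\ell,i)$ to $(\ell,j)$ by links of length $\lambda_{ij}-1$, but omit the links with both ends in $P$. We claim that $\x$ is $1$-Lipschitz on $P$ for the resulting distance. It is enough to consider paths between two different elements of $P$ whose inner nodes are outside $P$. Such a path has at least two links.

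A path with at least three links has length at least $3(\beta_K-1)=48K-9\ge2\alpha_1$. This suffices because $|x_{ij}|\le\alpha_1$ on $P$.

Take a path with two links and middle node $(i,\ell)\notin P$. Its ends are off the diagonal, as $\{i,\ell\}$ is not missing. Up to transposition, they are either $(j,\ell)$ and $(j',\ell)$, or $(j,\ell)$ and $(i,\ell')$. In the latter case, if $j=\ell'$, both ends are missing pairs, where $\x$ is zero. In all remaining cases, $i,j,\ell,j'$ or $i,j,\ell,\ell'$ is a cycle of length four in $H'$, which lifts to $H$. The lifts of $i$ and $\ell$ are not adjacent in $H$, so they belong to no common active triad. Two applications of~\eqref{Slack} in the chain give the required bound.

Now use the extension of \citet{McShane}: put $\tilde x_e=\min_{f\in P}\{x_f+\operatorname{dist}(e,f)\}$, and $\tilde x_e=0$ on the components of the auxiliary graph that avoid $P$. This function is $1$-Lipschitz and agrees with $\x$ on $P$. The auxiliary graph is invariant under transposition, so the skew-symmetric matrix $x_{ij}=(\tilde x_{ij}-\tilde x_{ji})/2$ has both properties as well. It satisfies~\eqref{Slack}, which completes the proof.
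\end{proof}

\begin{remark}
Multiplying $\x$ and $\x'$ by a positive constant keeps them balanced. Hence the factor $m/3$ also occurs for matrices whose entries are arbitrarily close to one, so it is not caused by extreme judgements or high inconsistency.
\end{remark}

\section{Conclusions} \label{Sec7}

The lexicographically optimal completion is defined through all triads, but for a connected graph it is determined by those that contain a known comparison. It is therefore the max-balancing potential of the pair network. This supplies a graph-theoretic explanation of the method and a combinatorial algorithm. It also upgrades the uniqueness theorem of \citet{AC} to a description of all optimal solutions and to an error bound of optimal order in the number of missing comparisons.

Some questions remain open. The best constant in front of $m$ in Theorem~\ref{Stable} lies between $1/3$ and $1$. In terms of $n$ alone, we have only located the worst-case factor between the orders $n^{4/3}$ and $n^2$. The product structure of the pair network may permit a faster algorithm than general max-balancing. Finally, our proof does not cover the case when the missing entries are confined to an interval such as $[1/9,9]$.

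\end{document}
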